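# Best Possible Partial Optimality in Submodular Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint generation for max-margin multi-label learning with the $F$-score loss and submodular label interactions. Petterson and Caetano gave a polynomial-time algorithm whose output is *partially optimal*: it is contained in an optimal solution. Their theorem does not bound the score lost by this output. We determine the best bound compatible with partial optimality. For an instance with $V$ labels, of which $t$ are true, our algorithm uses $O(t^2\log V)$ graph-cuts and returns a set contained in *every* optimal solution. Its score is within an explicit quantity $\Gamma$ of the optimum, where $\Gamma=((V-t)/(V+t))^2$ whenever $V\ge 3t$. Unless P = NP, no deterministic polynomial-time algorithm with partially optimal output can reduce $\Gamma$ by any constant factor, even when $t=1$. We also give a certificate that bounds the error by a function of the number of labels left undecided.

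## 1 Introduction

Multi-label classifiers are often judged by the $F$-score, and they can benefit from modelling which labels occur together. Petterson and Caetano [1] combined these two ingredients in a structured support vector machine [2] with submodular pairwise interactions. Prediction in their model takes one graph-cut. Training is harder, because constraint generation adds the loss to the score, and the result no longer has the structure that graph-cuts require.

We would like two things from an approximate constraint generation algorithm. The first is soundness: the labels it selects should belong to an optimal solution. This is the main theorem of [1]. The second is accuracy: the score of its output should be close to the optimum. Soundness alone does not give accuracy, since the empty set is always sound. Indeed, we show that the algorithm of [1] can lose almost $2\ln 2\approx1.39$, although the loss takes values in $[0,1]$.

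In this paper we determine how accurate a sound polynomial-time algorithm can be. First, we give an algorithm with a stronger form of soundness and an explicit error bound (Theorem 1). It can also be started from the output of [1], which it then extends. Second, we bound the optimal solutions from the outside as well, which gives a certificate for each instance (Theorem 2). Third, we prove that improving the error bound is NP-hard (Theorem 3).

**Related Work.** The closest result is [1, Theorem 1], and we know of no stronger partial optimality guarantee for this problem. Exact constraint generation for the $F$-score is possible without label interactions [3], or when the interaction graph has bounded treewidth [4]. We place no restriction on the graph. In [5] the label-count loss is handled exactly using lower linear envelopes, a device we also use. In [6] losses such as the $F$-score are treated by piecewise linear approximation and linear programming relaxation, while [7] replaces the training objective by a different convex surrogate. The effect of approximate constraint generation on learning is studied in [8].

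Our basic soundness step is an exchange argument of the kind used in parametric submodular minimisation [9] and in partial optimality via auxiliary problems [10, 11]. Freezing a count in the denominator of the $F$-score comes from [1]. The new algorithmic ingredient is a test which either proves that the frozen count can be increased or certifies the optimal error bound. Our hardness proof combines a new reduction with the parameter-diminishing technique of [12, 13].

## 2 The Model

We fix one training instance and identify a vector $y\in\{0,1\}^V$ with the set $S$ of labels it selects. Let $T$ be the set of true labels, let $t=|T|$, and let $m=V-t$ be the number of false labels. We assume $V\ge2$ and $t\ge1$; the case $t=0$ is solved exactly in [1].

### 2.1 The $F$-Score as a Function of Two Counts

Write $a(S)=|S\cap T|$ and $b(S)=|S\setminus T|$. We omit the argument $S$ when it is clear. The loss of $S$ is $1-F(a,b)$, where

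$$F(a,b)=\frac{2a}{a+b+t}.$$

We regard $F$ as a function on the real rectangle $[0,t]\times[0,m]$. It takes values in $[0,1]$ and is concave in $a$. Its rate of decrease in $b$ is

$$\lambda(a,b):=-\partial_bF(a,b)=\frac{2a}{(a+b+t)^2}.$$

Since $a\le t$, we have

$$\partial_b\lambda\le0,\qquad \partial_a\lambda=\frac{2(b+t-a)}{(a+b+t)^3}\ge0,\qquad \partial_a^2\lambda=\frac{4(a-2b-2t)}{(a+b+t)^4}\le0. \tag{1}$$

Integrating the middle inequality shows that

$$F(a,b)-F(a,b')\ \text{ is non-decreasing in } a \text{ whenever } b\le b'. \tag{2}$$

### 2.2 Scores and Submodularity

As in [1], the score of $y$ is $y^TAy$, where $A$ is a rational upper-triangular matrix with non-negative off-diagonal entries. We work with its negative, $g(S)=-y^TAy$. This function is submodular:

$$g(S\cup S')+g(S\cap S')\le g(S)+g(S').$$

The minimisers of a submodular function over the supersets of a given set are closed under union and intersection. There is therefore a smallest and a largest minimiser.

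## 3 Learning Algorithm

**Optimisation Problem.** We keep the estimator and the convex solver of [1], and change only constraint generation. Maximising score plus loss is equivalent to minimising

$$E(S)=g(S)+F(a(S),b(S)). \tag{3}$$

We call the minimisers of $E$ *optimal solutions*. A set is *partially optimal* if some optimal solution contains it. We measure the accuracy of a set $L$ by

$$\operatorname{gap}(L)=E(L)-\min_S E(S).$$

This is the amount by which the violation of the generated constraint falls short of the largest violation. The quantity governing our results is

$$\Gamma(t,m)=\max_{a\in\{1,\dots,t\}}\ \frac{2a\,m^2}{(a+t)(a+t+m)^2}. \tag{4}$$

It is non-decreasing in $m$ and vanishes at $m=0$. For $m>0$, the logarithmic derivative in $a$ of the expression being maximised is $\frac1a\left(1-\frac a{a+t}-\frac{2a}{a+t+m}\right)$. This is non-negative on $(0,t]$ when $m\ge2t$. Hence

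$$\Gamma(t,m)=\left(\frac{V-t}{V+t}\right)^2\qquad\text{if } V\ge3t.$$

**Two Surrogates.** The only obstacle to submodularity of $E$ is that $F$ is convex in $b$. We replace this dependence by a line in two ways. For an integer $0\le k\le m$, put

$$s_k(a)=\frac{2a}{(a+k+t)(a+m+t)}.$$

This is the average of $\lambda(a,\cdot)$ over $[k,m]$, with $s_m(a)=\lambda(a,m)$. For $S\supseteq L$, with counts $a$ and $b$, define

$$P_{L,k}(S)=g(S)+F(a,k)-s_m(a(L))\,(b-k), \tag{5}$$

$$Q_k(S)=g(S)+F(a,k)-s_k(a)\,(b-k). \tag{6}$$

The surrogate $P_{L,k}$ uses the flattest slope that $F$ can have once $L$ is selected. The surrogate $Q_k$ uses the chord of $F(a,\cdot)$ between $k$ and $m$. Both are submodular, and each can be minimised with $t$ graph-cuts (Lemma 5). We write

$$M(L,k)=\text{the smallest minimiser of }P_{L,k}\text{ over the supersets of }L.$$

**Constraint Generation.** Algorithm 1 maintains a set $L$ that an optimal solution must contain, together with a lower bound $k$ on the number of false labels in that solution. The surrogate $P$ turns the lower bound into new labels. When this stalls, the surrogate $Q$ either raises the lower bound or shows that $L$ is accurate enough.

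> **Algorithm 1** Constraint Generation
>
> **Input:** $A$, $T$ and a partially optimal set $L_0$ (by default $\emptyset$).
>
> 1. Set $L:=L_0$ and $k:=b(L)$.
> 2. While $M(L,k)\ne L$: set $L:=M(L,k)$, and then $k:=\max\{k,b(L)\}$.
> 3. If $M(L,m)=L$, **return** $L$.
> 4. By bisection, find $j\in\{k,\dots,m-1\}$ with $M(L,j)=L$ and $M(L,j+1)\ne L$.
> 5. If $\min_{S\supseteq L}Q_j(S)\ge P_{L,j}(L)$, **return** $L$.
> 6. Set $k:=j+1$ and go to line 2.

The bisection starts from the endpoints $k$ and $m$. It maintains a lower endpoint where $M(L,\cdot)=L$ and an upper endpoint where $M(L,\cdot)\neq L$. Our main result is the following.

**Theorem 1** *Algorithm 1 computes $O(t^2\log V)$ graph-cuts, each on at most $V+2$ nodes, and returns a set $L\supseteq L_0$ such that*

*(i) every optimal solution containing $L_0$ contains $L$;*

*(ii) $\operatorname{gap}(L)\le\Gamma(t,m-b(L))\le\Gamma(t,m)$.*

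We defer the proof to Appendix A. With $L_0=\emptyset$, the output is contained in every optimal solution. Alternatively, let $L_0$ be the output of [1, Algorithm 2], which is partially optimal by [1, Theorem 1]. The better of $L_0$ and $L$ is then partially optimal, contains all the labels found by that algorithm, scores at least as well, and has gap at most $\Gamma(t,m)$.

The pairwise form of $g$ is used only to implement the minimisations by graph-cuts. Statements (i) and (ii) hold for every submodular $g$.

## 4 Certificate of Optimality

In a large dictionary, many false labels may have no chance of entering an optimal solution. One further minimisation lets us discard such labels and remove them from the bound. Let $U$ be the largest minimiser of the submodular function

$$R(S)=g(S)+F(a,m)+\frac{m-b}{2t}. \tag{7}$$

**Theorem 2** *The set $U$ can be computed with $t$ graph-cuts and contains every optimal solution. Delete the false labels outside $U$, let $L$ be the output of Algorithm 1 on the remaining instance, and put $d=b(U)-b(L)$. Then $L$ satisfies Theorem 1(i) for the original instance, and*

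$$\operatorname{gap}(L)\le\Gamma(t,d)\le\frac8{27}\left(\frac dt\right)^2.$$

*In particular, $L$ is optimal if $d=0$.*

The proof is in Appendix A. This bound does not involve $V$, and undecided true labels contribute nothing to $d$.

## 5 Worst-Case Results

**Optimality of the Bound.** The quantity $\Gamma$ cannot be improved, even if the output need only lie in *some* optimal solution. This holds for constant $t$, for $t$ proportional to $V$, and in every other polynomial regime.

**Theorem 3** *Fix $c\in(0,1)$ and a positive integer function $t(m)$ that is polynomially bounded and computable in time polynomial in $m$. Suppose that a deterministic polynomial-time algorithm, for all sufficiently large $m$ and all instances with $t(m)$ true and $m$ false labels, returns a partially optimal set $L$ with*

$$\operatorname{gap}(L)\le(1-m^{-c})\,\Gamma(t(m),m).$$

*Then* P = NP.

The proof, in Appendix B, also explains why we measure a partially optimal set by its score rather than its size. Fix $\eta\in(0,1)$ and consider instances with $t=1$ whose optimal solutions omit at most $m^\eta$ labels. Even on these, a partially optimal set of size two cannot be found in deterministic polynomial time unless P = NP (Proposition 10).

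**Comparison with the Previous Algorithm.** The algorithm of [1] does not attain $\Gamma$, even without label interactions.

**Proposition 4** *For all $1\le t\le V$, the supremum of the gap of [1, Algorithm 2] over diagonal matrices $A$ is at least*

$$\sum_{i=1}^t\frac2{t+i}-\frac{2t}{V+t}.$$

This is also proved in Appendix B. The sum tends to $2\ln2$ as $t$ grows. Table 1 evaluates both bounds.

*Table 1: Worst-case gaps. The first two rows use the dictionary sizes and rounded average numbers of true labels of the datasets in [1]. The entries are proved bounds, not measurements.*

| Dimensions | Algorithm of [1] | Algorithm 1 |
|---|---|---|
| $V=14,\ t=4$ (*yeast*) | $\ge0.82$ | $\le0.31$ |
| $V=53,\ t=3$ (*enron*) | $\ge1.12$ | $\le0.80$ |
| $V=3t$, $t$ large | $\ge0.88$ | $\le0.25$ |
| $V=t$, $t$ large | $\ge0.38$ | $0$ |

## 6 Conclusion

We strengthened the partial optimality theorem for submodular multi-label learning by attaching to it the best possible error bound. A set contained in every optimal solution, with gap at most $\Gamma(t,m)$, can be found with $O(t^2\log V)$ graph-cuts. Improving this gap by a constant factor while retaining partial optimality is NP-hard. Our results concern constraint generation, and their effect on test accuracy remains to be measured.

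## References

[1] J. Petterson and T. Caetano, "Submodular multi-label learning," in *NIPS*, 2011.

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, "Large margin methods for structured and interdependent output variables," *JMLR*, vol. 6, 2005.

[3] T. Joachims, "A support vector method for multivariate performance measures," in *ICML*, 2005.

[4] A. Bauer and S. Nakajima, "Polynomial-time exact MAP inference on discrete models with global dependencies," arXiv:1912.12090.

[5] P. Pletscher and P. Kohli, "Learning low-order models for enforcing high-order statistics," in *AISTATS*, 2012.

[6] M. Ranjbar, G. Mori, and Y. Wang, "Optimizing complex loss functions in structured prediction," in *ECCV*, 2010.

[7] J. Yu and M. Blaschko, "A convex surrogate operator for general non-modular loss functions," in *AISTATS*, 2016.

[8] T. Finley and T. Joachims, "Training structural SVMs when exact inference is intractable," in *ICML*, 2008.

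[9] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[10] I. Kovtun, "Partial optimal labeling search for a NP-hard subclass of (max,+) problems," in *DAGM*, 2003.

[11] A. Shekhovtsov, "Maximum persistency in energy minimization," in *CVPR*, 2014.

[12] Y. Chen, J. Flum, and M. Müller, "Lower bounds for kernelizations and other preprocessing procedures," *Theory of Computing Systems*, vol. 48, 2011.

[13] H. Fernau, T. Fluschnik, D. Hermelin, A. Krebs, H. Molter, and R. Niedermeier, "Diminishable parameterized problems and strict polynomial kernelization," arXiv:1611.03739.

[14] V. Kolmogorov and R. Zabih, "What energy functions can be minimized via graph cuts?" *IEEE Trans. PAMI*, vol. 26, 2004.

## Appendix A

### Proof of Theorem 1

Lemma 5 implements the minimisations. Lemmas 6 and 7 justify the updates of $L$ and $k$. On termination the gap is bounded by the sum of two errors, one from each surrogate. These errors arise at different values of $a$, and Lemma 8 shows that their sum is nevertheless at most $\Gamma$.

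We use the following standard fact [14]. A quadratic function of $V$ binary variables with non-positive pairwise coefficients is, up to a constant, the cut function of a network with $V+2$ nodes. Its smallest and largest minimisers can be read from the residual graph of one maximum flow. Fixing some variables to 1 preserves this form.

**Lemma 5** *Let $u$ and $v$ be concave on $[0,t]$, with $v$ non-decreasing. Then*

$$\Psi(S)=g(S)+u(a)+v(a)(m-b)$$

*is submodular. Its smallest and largest minimisers over the supersets of any given set can be found with $t$ graph-cuts. This applies to $P_{L,k}$, $Q_k$ and $R$.*

**Proof** Consider the second difference of $u(a)+v(a)(m-b)$ with respect to two distinct labels. For two true labels it is non-positive by concavity. For two false labels it is zero. For one of each it is $v(a)-v(a+1)\le0$. Hence $\Psi$ is submodular.

For $i=1,\dots,t$, let $u_i$ and $v_i$ be the affine functions agreeing with $u$ and $v$ at $i-1$ and $i$. Put

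$$\Psi_i(S)=g(S)+u_i(a)+v_i(a)(m-b).$$

By concavity, $u_i\ge u$ and $v_i\ge v$ on $\{0,\dots,t\}$, so $\Psi=\min_i\Psi_i$. Each $v_i$ has non-negative slope, so $\Psi_i$ is quadratic with non-positive pairwise coefficients and is minimised by one graph-cut.

Keep the indices $i$ for which the minimum of $\Psi_i$ is least. The minimisers of $\Psi$ are exactly the sets that minimise one of these $\Psi_i$. The intersection of their smallest minimisers and the union of their largest minimisers are therefore the required sets.

For $P_{L,k}$ and $R$, the function $v$ is constant and $u$ equals $F(\cdot,k)$ or $F(\cdot,m)$ up to a constant. Finally,

$$Q_k(S)=g(S)+F(a,m)+s_k(a)(m-b).$$

Here $s_k$ is concave and non-decreasing by (1), because it is an average of the functions $\lambda(\cdot,b)$. ■

**Lemma 6** *If $S\supseteq L$ is an optimal solution with $b(S)\ge k$, then $M(L,k)\subseteq S$.*

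**Proof** Write $P=P_{L,k}$ and $M=M(L,k)$. The difference $E-P$ depends only on the counts, and equals

$$F(a,b)-F(a,k)+s_m(a(L))(b-k).$$

On the rectangle $[a(L),t]\times[k,m]$ this is non-increasing in $a$, by (2). It is also non-increasing in $b$, since its derivative is $\lambda(a(L),m)-\lambda(a,b)\le0$, by (1).

The counts of both $S$ and $S\cup M$ lie in this rectangle. Optimality of $S$, this monotonicity, and submodularity of $P$ give in turn

$$0\le E(S\cup M)-E(S)\le P(S\cup M)-P(S)\le P(M)-P(S\cap M).$$

Thus $S\cap M$, which contains $L$, also minimises $P$. Since $M$ is the smallest minimiser, $S\cap M=M$. ■

The errors of the two surrogates are described by the functions

$$B(a,b)=F(a,b)-F(a,m)-s_m(a)(m-b)=\frac{2a(m-b)^2}{(a+b+t)(a+m+t)^2},$$

$$D(a,k)=2a\left(\frac1{\sqrt{a+k+t}}-\frac1{\sqrt{a+m+t}}\right)^2.$$

The first expression for $B$ gives the identity

$$B(a,b)-B(a,k)=F(a,b)-F(a,k)-s_m(a)(k-b). \tag{8}$$

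**Lemma 7** *Let $S\supseteq L$ and $0\le k\le m$.*

*(i) If $b(S)\le k$, then $P_{L,k}(S)\le Q_k(S)\le E(S)$.*

*(ii) If $b(S)\ge k$, then $E(S)\le Q_k(S)$.*

*(iii) In both cases, $Q_k(S)\le E(S)+D(a(S),k)$.*

**Proof** Let $a,b$ be the counts of $S$. The first inequality in (i) follows from $s_k(a)\ge s_m(a)\ge s_m(a(L))$. For the others, put $p=a+b+t$, $q=a+k+t$ and $r=a+m+t$. Then

$$Q_k(S)-E(S)=\frac{2a(p-q)(r-p)}{pqr}=2a\left(\frac1q+\frac1r-\frac p{qr}-\frac1p\right).$$

The sign of the middle expression gives (ii) and the rest of (i). The inequality $\frac p{qr}+\frac1p\ge\frac2{\sqrt{qr}}$ gives (iii). ■

**Lemma 8** *If $0\le a\le a'\le t$ and $0\le b\le k\le m$, then*

$$B(a,b)-B(a,k)+D(a',k)\le\max\{B(a,b),\,B(a',b)\}. \tag{9}$$

**Proof** If $b=m$, all terms vanish. Assume $b<m$ and put

$$p=a+b+t,\quad q=a+k+t,\quad p'=a'+b+t,\quad q'=a'+k+t,\quad \rho=\frac{q'}{a'+m+t}.$$

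Then $0<\rho\le1$, and

$$B(a',k)=\frac{2a'}{q'}(1-\rho)^2,\qquad D(a',k)=\frac{2a'}{q'}(1-\sqrt\rho)^2. \tag{10}$$

*Case $\rho\ge1/4$.* By (10),

$$D(a',k)=\frac{B(a',k)}{(1+\sqrt\rho)^2}\le\tfrac12B(a',k).$$

Let $\omega=\left(\frac{m-k}{m-b}\right)^2$ and $\tau=\omega p/q\in[0,1]$. The second expression for $B$ gives

$$B(a,k)=\tau B(a,b),\qquad B(a',k)=\omega\frac{p'}{q'}B(a',b).$$

Since $p'\le p+t\le2p$ and $q'\ge q$, we have $\omega p'/q'\le2\tau$. Hence $D(a',k)\le\tau B(a',b)$. The left side of (9) is therefore at most $(1-\tau)B(a,b)+\tau B(a',b)$, which proves (9).

*Case $\rho<1/4$.* Using (8), then (2), then (8) again,

$$\begin{aligned}B(a,b)-B(a,k)&\le F(a,b)-F(a,k)\\&\le F(a',b)-F(a',k)\\&=B(a',b)-B(a',k)+s_m(a')(k-b).\end{aligned}$$

Since $k-b\le q'$, the last term is at most $\frac{2a'}{q'}\rho^2$. By (10), the left side of (9) is thus at most

$$B(a',b)+\frac{2a'}{q'}\left[\rho^2+(1-\sqrt\rho)^2-(1-\rho)^2\right]=B(a',b)+\frac{2a'}{q'}\sqrt\rho\,(3\sqrt\rho-2).$$

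This is at most $B(a',b)$, because $\sqrt\rho<1/2$. ■

**Proof of Theorem 1** Let $\mathcal O$ be the family of optimal solutions containing $L_0$. It is non-empty by assumption.

*Soundness.* We show that after line 1, after each update in line 2, and after line 6,

$$L\subseteq S\quad\text{and}\quad b(L)\le k\le b(S)\qquad\text{for all }S\in\mathcal O. \tag{11}$$

This holds after line 1. By Lemma 6, each update in line 2 preserves it.

Suppose line 6 is reached. Then $M(L,j)=L$, so Lemma 7(i) gives

$$E(S)\ge Q_j(S)\ge P_{L,j}(S)\ge P_{L,j}(L)\qquad\text{for all }S\supseteq L\text{ with }b(S)\le j. \tag{12}$$

The test in line 5 has failed, so some $W\supseteq L$ has $Q_j(W)<P_{L,j}(L)$. By (12), $b(W)>j$. Lemma 7(ii) now gives

$$E(W)\le Q_j(W)<P_{L,j}(L).$$

Thus $W$ is strictly better than every set covered by (12). Every $S\in\mathcal O$ therefore has $b(S)\ge j+1$. Also $j+1>k\ge b(L)$, so line 6 preserves (11). This proves (i).

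*Running time.* Each update in line 2 strictly enlarges $L$. Call an update *flat* if it leaves $a(L)$ unchanged.

Suppose that two successive updates are both flat, say $L'=M(L,k)$ and $L''=M(L',k')$. They may occur in different visits to line 2. Since $a(L)=a(L')=a(L'')$, definition (5) gives

$$P_{L',k'}(L'')-P_{L',k'}(L')=P_{L,k}(L'')-P_{L,k}(L')\ge0.$$

So $L'$ also minimises $P_{L',k'}$, which contradicts $M(L',k')=L''\ne L'$.

At most $t$ updates are not flat, so there are at most $2t+1$ updates in all. Line 6 is always followed by an update, since $M(L,j+1)\ne L$. Lines 3–5 are therefore visited at most $2t+2$ times, and each visit needs $O(\log V)$ minimisations. Lemma 5 gives a total of $O(t^2\log V)$ graph-cuts.

*Accuracy.* Let $L$ be the returned set. If it is returned in line 5, keep the current value of $j$. If it is returned in line 3, put $j=m$. Fix $S^*\in\mathcal O$ and write $a=a(L)$, $b=b(L)$ and $a'=a(S^*)$. By (11), $a\le a'$ and $b\le j$.

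In both cases $Q_j(S^*)\ge P_{L,j}(L)$. For line 5 this is the stopping test. For line 3 it follows from Lemma 7(i) and $M(L,m)=L$. Hence, by Lemma 7(iii),

$$E(S^*)\ge P_{L,j}(L)-D(a',j).$$

On the other hand, (5) and (8) give

$$E(L)-P_{L,j}(L)=B(a,b)-B(a,j).$$

Combining these and applying Lemma 8,

$$\operatorname{gap}(L)\le B(a,b)-B(a,j)+D(a',j)\le\max\{B(a,b),B(a',b)\}.$$

Finally, put $d=m-b$. For every $x\in\{0,\dots,t\}$,

$$B(x,b)=\frac{2xd^2}{(x+t+b)(x+t+b+d)^2}\le\frac{2xd^2}{(x+t)(x+t+d)^2}\le\Gamma(t,d).$$

This proves (ii). ■

### Proof of Theorem 2

Lemma 5 computes $U$ with $t$ graph-cuts. The difference $E-R$ equals

$$F(a,b)-F(a,m)-\frac{m-b}{2t}.$$

It is non-decreasing in $a$ by (2). It is non-decreasing in $b$ because $\lambda(a,b)\le\lambda(t,0)=1/(2t)$.

If $S\not\subseteq U$, then $R(S\cup U)>R(U)$, since $U$ is the largest minimiser. Monotonicity and submodularity give

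$$E(S)-E(S\cap U)\ge R(S)-R(S\cap U)\ge R(S\cup U)-R(U)>0.$$

So every optimal solution lies in $U$, and in particular $L_0\subseteq U$.

Deleting the false labels outside $U$ changes neither the optimal solutions nor the value of $E$ on the remaining sets. The new instance has $t$ true labels and $b(U)$ false labels. Theorem 1 therefore gives soundness and $\operatorname{gap}(L)\le\Gamma(t,d)$. Lastly,

$$\Gamma(t,d)\le d^2\max_{a\ge0}\frac{2a}{(a+t)^3}=\frac{8d^2}{27t^2},$$

where the maximum is attained at $a=t/2$. ■

## Appendix B

### Proof of Theorem 3

We build instances whose optimal solutions omit a small dense subgraph and select all other false labels. A partially optimal set that beats $\Gamma$ must contain a false label, and this identifies a vertex that can safely be deleted. Repeated deletion then solves the clique problem.

Let $G$ be a graph on $m$ vertices and let $1\le\kappa<m$ be an integer. Write $e(X)$ for the number of edges inside a vertex set $X$. Call $X$ a *densest $\kappa$-set* if it maximises $e(X)$ subject to $|X|=\kappa$.

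The instance $I(G,\kappa)$ has the vertices of $G$ as its false labels, and $t=t(m)$ true labels. Let $a_0$ attain the maximum in (4), and fix $T_0\subseteq T$ with $|T_0|=a_0$. Put

$$p=a_0+t,\qquad \ell=m-\kappa,\qquad \sigma=\frac2{(p+m)^3}.$$

Let $X(S)$ be the set of false labels *not* in $S$. Up to the constant that makes $g(\emptyset)=0$, define

$$g(S)=-2|S\cap T_0|+2|S\cap(T\setminus T_0)|+\frac{2a_0}{(p+\ell)^2}\,b(S)-\frac\sigma{m^2}\,e(X(S)).$$

The quantity $e(X(S))$ is the sum of $(1-y_i)(1-y_j)$ over the edges $ij$ of $G$. Thus $g=-y^TAy$ for a matrix $A$ with non-negative off-diagonal entries, and $A$ is computable in polynomial time.

**Lemma 9** *The optimal solutions of $I(G,\kappa)$ are exactly the sets $S$ such that $S\cap T=T_0$ and $X(S)$ is a densest $\kappa$-set. Every partially optimal set $L$ containing no false label satisfies*

$$\operatorname{gap}(L)>\left(1-\frac{2\kappa}m\right)\Gamma(t,m).$$

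**Proof** Since $0\le F\le1$, adding a missing label of $T_0$ strictly decreases $E$. So does removing a label of $T\setminus T_0$. Every optimal solution therefore has $S\cap T=T_0$.

For such sets, direct expansion gives

$$E(S)=\text{const}+\frac{2a_0(b-\ell)^2}{(p+b)(p+\ell)^2}-\frac\sigma{m^2}\,e(X(S)). \tag{13}$$

The middle term is zero when $b=\ell$ and at least $\sigma$ otherwise. The subtracted term lies in $[0,\sigma/2]$. The minimum is therefore attained exactly when $b=\ell$ and $X(S)$ is a densest $\kappa$-set.

If $L$ is partially optimal and has no false label, then $L\subseteq T_0$, and so $E(L)\ge E(T_0)$. Write $\Gamma=\Gamma(t,m)$, and note that

$$\Gamma=\frac{2a_0m^2}{p(p+m)^2}\ge m^2\sigma.$$

By (13),

$$\operatorname{gap}(L)\ge\frac{2a_0\ell^2}{p(p+\ell)^2}-\frac\sigma2\ge\left[\left(1-\frac\kappa m\right)^2-\frac1{2m^2}\right]\Gamma>\left(1-\frac{2\kappa}m\right)\Gamma.\qquad■$$

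The next proof alternates between shrinking a graph and lowering the size of the clique sought. This scheme is due to [12], and the neighbourhood step for cliques appears in [13].

**Proposition 10** *Fix $\eta\in(0,1)$. Suppose that a deterministic polynomial-time algorithm, given $I(G,\kappa)$ with $m$ sufficiently large and $\kappa\le m^\eta$, returns a partially optimal set containing a false label. Then* P = NP.

**Proof** Let the algorithm work for all $m>m_1$. We decide whether an $n$-vertex graph $G$ has a clique of size $\kappa_0$, where $1\le\kappa_0\le n$. Set

$$m_0=\max\{m_1,\ \kappa_0^{\lceil1/\eta\rceil}\},$$

which is polynomial in $n$. Starting with $\kappa=\kappa_0$, alternate the following two steps.

*Shrinking the graph.* While $G$ has $m>m_0$ vertices, run the algorithm on $I(G,\kappa)$. This is allowed because $\kappa\le\kappa_0\le m^\eta<m$. Take a false label $v$ from its output and delete $v$ from $G$.

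Some optimal solution contains $v$, so by Lemma 9 some densest $\kappa$-set avoids $v$. If $G$ has a $\kappa$-clique, then every densest $\kappa$-set is a clique. Hence $G-v$ has a $\kappa$-clique if and only if $G$ does.

*Lowering the clique size.* If $\kappa=1$, answer according to whether $G$ has a vertex. Otherwise, replace $G$ by the disjoint union of the subgraphs induced by the open neighbourhoods of its vertices, and replace $\kappa$ by $\kappa-1$. The old graph has a $\kappa$-clique exactly when one of these neighbourhoods has a $(\kappa-1)$-clique, so the answer is preserved. The new graph has at most $m_0^2$ vertices.

There are $\kappa_0$ rounds, and no graph has more than $\max\{n,m_0^2\}$ vertices. The procedure therefore solves the clique problem in polynomial time. ■

**Proof of Theorem 3** Take $\eta=(1-c)/2$. For large $m$ and $\kappa\le m^\eta$, we have

$$\frac{2\kappa}m\le2m^{-c-\eta}\le m^{-c}.$$

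By Lemma 9, any partially optimal set for $I(G,\kappa)$ with gap at most $(1-m^{-c})\Gamma(t(m),m)$ contains a false label. Proposition 10 gives P = NP. ■

### Proof of Proposition 4

Algorithm 2 of [1] minimises $g(S)+2a(S)/(k+t)$ for increasing values of $k$, starting at $k=0$. It records a minimiser only if that set has at least $k$ labels.

Number the true labels $1,\dots,t$ and fix $\varepsilon>0$. Let $A$ be diagonal, with

$$A_{ii}=\frac2{t+i}-\varepsilon\quad(i\le t),\qquad A_{ii}=-\varepsilon\quad(i>t).$$

For a given $k$, a minimiser contains no false label and no true label $i\ge k$. It is therefore empty for $k=0$, and has fewer than $k$ labels for every $k\ge1$. The algorithm returns $\emptyset$, for which $E=0$.

The set of all labels has

$$E=-\sum_{i=1}^t\frac2{t+i}+\frac{2t}{V+t}+\varepsilon V.$$

Letting $\varepsilon\to0$ proves the claim. ■
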